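# Which errors does the mean absolute residual risk tolerate? An exact criterion and a sharp threshold for causal discovery

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask for which error distributions the mean absolute residual risk of MARCEDES is asymptotically minimized at the true weighted directed acyclic graph (DAG) of a linear structural equation model (SEM). First, we show that imposing acyclicity does not enlarge the class of errors for which this holds for every true DAG. For symmetric, identically distributed errors, we then prove that it holds in every dimension if and only if a strict Khinchin inequality holds. Our main result is a dimension-free guarantee that allows skewed and heterogeneous errors. In particular, arbitrary centered errors are admissible when each vanishes with probability above $\sqrt2-1$, and this constant is optimal. The atom may be replaced by a narrow continuous spike, and any of the errors may be scale mixtures of Gaussians. The underlying inequality proves a conjecture of Havrilla and Tkocz, without its assumptions of symmetry and identical distribution.

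## 1 Introduction

A linear acyclic SEM with independent non-Gaussian errors is identifiable from observational data [13]. A score built from one fixed working likelihood need not inherit this property, so it matters which errors such a score can handle.

Chaudhuri, Bhattacharya and Ni [2] derive the mean absolute residual risk from a Laplace working model. Extending [3], they show that it separates the true DAG from its competitors when the errors are scale mixtures of Gaussians. Such errors are symmetric and unimodal. Their method, MARCEDES, keeps an acyclicity penalty partly to accommodate errors outside this family. Two questions arise: does acyclicity admit further errors, and where is the boundary of the admissible class?

Related criteria occur in source separation. Pham [12] obtains contrasts by combining superadditive scale functionals with Hadamard's inequality. Hu and Huang [8] give a sufficient condition for an $\ell_1$-determinant criterion in dictionary learning and verify it for Bernoulli–Gaussian coefficients. Sparse errors also motivate the $\ell_1$ objective for DAG learning in [10].

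Our questions lead to sharp Khinchin inequalities, known for random signs [14, 6] and Gaussian mixtures [4], among other laws. The closest result is due to Havrilla and Tkocz [7, Theorem 4]. For independent and identically distributed (iid) symmetric variables with $\mathsf P(Y_k=0)\ge 1/2$, they prove
$$\mathsf E\Big|\sum_k a_kY_k\Big|\ge \|a\|_2\,\mathsf E|Y_1|.$$
They note that $1/2$ cannot be lowered below $\sqrt2-1$, and conjecture that this value is the threshold [7, Section 4]. To our knowledge, the conjecture has remained open.

**Our contributions.**

- We show that the risk identifies every true DAG among acyclic matrices if and only if it does so among all zero-diagonal matrices.
- We characterize the symmetric laws that are admissible as iid errors in every dimension, and show that no fixed dimension suffices to test this property.
- We extend the pairwise consistency theorem of [2] to a class containing skewed, multimodal and discrete errors. The class is defined by one explicit inequality with an optimal constant.
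- We prove the conjecture of [7], for independent centered variables that need be neither symmetric nor identically distributed.

## 2 Problem formulation

### 2.1 Structural equation model

Let $X=\mathcal BX+\epsilon$, where $\mathcal B\in\mathbb R^{p\times p}$ is acyclic, meaning that its support is a DAG. Throughout, the errors $\epsilon_j$, $j\in[p]$, are independent, non-degenerate and integrable. We observe iid copies $X^{(1)},\dots,X^{(n)}$ of $X$. The $j$th row of a matrix $B$ is written $B_j^T$. A matrix is *monomial* if it has exactly one nonzero entry in each row and column.

### 2.2 Identification by the mean absolute residual risk

The risk of [2] is
$$L_n(B)=-\log|\det(I-B)|+\sum_{j\in[p]}\log\Big(\frac1n\sum_{i\in[n]}|X^{(i)}_j-B_j^TX^{(i)}|\Big),$$
with $L_n(B)=+\infty$ if $I-B$ is singular. Rescaling the rows of $I-B$ does not change it, so we require $B$ to have zero diagonal, as the algorithm in [2] does.

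For invertible $W$, define
$$\Delta(W)=-\log|\det W|+\sum_{j\in[p]}\log\frac{\mathsf E|W_j^T\epsilon|}{\mathsf E|\epsilon_j|}.$$
Since $\det(I-\mathcal B)=1$, the strong law of large numbers gives, almost surely,
$$L_n(B)-L_n(\mathcal B)\to\delta(B,\mathcal B):=\Delta\big((I-B)(I-\mathcal B)^{-1}\big),$$
where $\delta=+\infty$ in the singular case. We call the errors **identifying** if $\delta(B,\mathcal B)>0$ for every acyclic $\mathcal B$ and every zero-diagonal $B\neq\mathcal B$.

## 3 Main results

**The role of acyclicity.** Discarding cyclic competitors does not weaken the requirement on the errors.

**Proposition 1.** *The following are equivalent.*

1. *The errors are identifying.*
2. *$\delta(B,\mathcal B)>0$ for all distinct acyclic $B$ and $\mathcal B$.*
3. *$\Delta(W)>0$ for every invertible $W$ that is not monomial.*

*Moreover, every value of $\Delta$ equals $\delta(B,\mathcal B)$ for some acyclic $B$ and $\mathcal B$.*

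Appendix A.1 contains the proof. Thus, if a cyclic matrix beats some true DAG, then an acyclic matrix beats some true DAG as well. The acyclicity penalty vanishes at both members of the latter pair, whatever its weight.

**An exact criterion.** For a common symmetric error law, the condition on matrices reduces to a condition on single linear combinations.

**Theorem 1 (characterization).** *Let $\epsilon_1,\epsilon_2,\dots$ be iid and symmetric.*

*(a) The errors $(\epsilon_1,\dots,\epsilon_p)$ are identifying for every $p$ if and only if*
$$\mathsf E\Big|\sum_{k\in[d]}a_k\epsilon_k\Big|>\|a\|_2\,\mathsf E|\epsilon_1| \tag{1}$$
*for every $d$ and every $a\in\mathbb R^d$ with at least two nonzero entries.*

*(b) For every $p_0\ge2$, there is a symmetric law with a smooth positive density that is identifying for all $p\le p_0$, but has $\delta(B,\mathcal B)<0$ for some acyclic pair in a larger dimension.*

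We prove this in Appendix A.2. Sufficiency in (a) follows Pham's argument [12]. The new part is necessity, which turns any vector violating (1) into a DAG that is not identified. By (b), a bivariate analysis, such as that of pairwise likelihood ratios [9], cannot settle the question.

**A sharp threshold without symmetry.** A *scale mixture of Gaussians* is a variable $\sigma G$, where $G$ is standard normal and $\sigma>0$ is integrable and independent of $G$. We allow $\sigma$ to be constant.

We call $Y$ a *spike-and-slab variable* if it is drawn from a spike $Z$ with probability $\rho\in(0,1)$, and from a slab $R$ otherwise, where:

- $Z$ is integrable, symmetric and unimodal, with $Z\equiv0$ allowed;
- $R$ is any non-degenerate variable with mean zero.

The *index* of this representation is $(1+\rho)\,\omega$, where
$$\omega=\frac{(1-\rho)\,\mathsf E|R|}{\mathsf E|Y|}$$
is the share of $\mathsf E|Y|$ carried by the slab. Multiplying $Y$ by a nonzero constant does not change the index.

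**Theorem 2 (pairwise consistency).** *Suppose that each error is either a scale mixture of Gaussians or a spike-and-slab variable with*
$$(1+\rho_j)\,\omega_j>\sqrt2, \tag{2}$$
*and that at most one error is Gaussian. Then the errors are identifying. In particular, this holds for all centered errors with $\mathsf P(\epsilon_j=0)>\sqrt2-1$ for every $j$.*

*Conversely, for every $\rho\in(0,\sqrt2-1]$, there are two iid symmetric errors with $\mathsf P(\epsilon_j=0)=\rho$, and hence with index $1+\rho$, that are not identifying.*

Theorem 2 rests on the following inequality.

**Theorem 3 (sharp Khinchin inequality).** *Let $Y_1,\dots,Y_d$ be independent, each either a scale mixture of Gaussians or a spike-and-slab variable of index at least $\sqrt2$. Then*
$$\mathsf E\Big|\sum_{k\in[d]}Y_k\Big|\ge\Big(\sum_{k\in[d]}(\mathsf E|Y_k|)^2\Big)^{1/2}. \tag{3}$$
*The inequality is strict if $d\ge2$, all the indices exceed $\sqrt2$, and not all the $Y_k$ are Gaussian.*

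Taking $Z\equiv0$ gives (3) for all independent centered variables with $\mathsf P(Y_k=0)\ge\sqrt2-1$. This contains the conjecture of [7].

Both theorems are proved in Appendix A.3. As in [6, 1, 11], we treat a dominant summand separately and otherwise use a Fourier bound. The main difficulty is that a skewed three-point law generally has a non-periodic characteristic function, whose fractional powers must be integrated. We bound these integrals through the first absolute moments of symmetrized sums.

## 4 Examples

### 4.1 Reversal of a single edge

Let $X_1=\epsilon_1$ and $X_2=X_1+\epsilon_2$, with iid errors. The reversed DAG $B$ with residuals $X_1-X_2/2$ and $X_2$ has
$$\delta(B,\mathcal B)=\log\frac{\mathsf E|\epsilon_1+\epsilon_2|\;\mathsf E|\epsilon_1-\epsilon_2|}{2(\mathsf E|\epsilon_1|)^2}.$$

| Error law | $\mathsf E\lvert\epsilon_1\rvert$ | $\mathsf E\lvert\epsilon_1+\epsilon_2\rvert$ | $\mathsf E\lvert\epsilon_1-\epsilon_2\rvert$ | $\delta(B,\mathcal B)$ |
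|---|---|---|---|---|
| Standard Laplace | $1$ | $3/2$ | $3/2$ | $\log(9/8)$ |
| Uniform on $[-1,1]$ | $1/2$ | $2/3$ | $2/3$ | $\log(8/9)$ |
| Centered exponential | $2/e$ | $8/e^2$ | $1$ | $0$ |
| $0$ with probability $\rho$, otherwise a random sign | $1-\rho$ | $1-\rho^2$ | $1-\rho^2$ | $\log\frac{(1+\rho)^2}{2}$ |

Uniform errors favor the wrong direction. Centered exponential errors produce an exact tie despite their positive excess kurtosis. The last row changes sign at $\rho=\sqrt2-1$.

### 4.2 Continuous errors with skewed shocks

For $\rho>\sqrt2-1$, condition (2) reads
$$\mathsf E|R|>\frac{\sqrt2\,\rho}{(1-\rho)(1+\rho-\sqrt2)}\,\mathsf E|Z|.$$
For example, an error may be Gaussian noise $Z$ with probability $2/3$, and otherwise any centered shock with $\mathsf E|R|\ge12\,\mathsf E|Z|$. The shocks may have different shapes at different nodes, and need not have finite variance.

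## 5 Discussion

Whether the mean absolute residual risk identifies every DAG is a property of the errors that an acyclicity constraint cannot change. For symmetric iid errors, this property is a Khinchin inequality. For centered errors, an atom at zero of mass above $\sqrt2-1$ guarantees it, and the worst case already occurs with two nodes and symmetric errors.

Condition (2) has an optimal constant, but it is not necessary for an individual law. We do not have a scalar necessary and sufficient condition for heterogeneous or skewed errors. Our results are also asymptotic and do not address the convergence of the MARCEDES algorithm.

**Broader impact.** Section 4.1 shows that this score can prefer a reversed edge even with unlimited non-Gaussian data. Evidence of non-Gaussianity alone therefore does not justify a causal reading of its output.

## References

[1] K. Ball. Cube slicing in $\mathbb R^n$. *Proc. Amer. Math. Soc.*, 1986.

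[2] A. Chaudhuri, A. Bhattacharya and Y. Ni. MARCEDES: Score-based causal discovery under non-Gaussianity with continuous optimization. arXiv:2609.30643.

[3] A. Chaudhuri, A. Bhattacharya, B. Sarkar and Y. Ni. Consistent DAG selection for Bayesian causal discovery under model misspecification. arXiv:2508.00993.

[4] A. Eskenazis, P. Nayar and T. Tkocz. Gaussian mixtures: entropy and geometric inequalities. *Ann. Probab.*, 2018.

[5] W. Feller. *An Introduction to Probability Theory and Its Applications*, Vol. II. Wiley, 1971.

[6] U. Haagerup. The best constants in the Khintchine inequality. *Studia Math.*, 1981.

[7] A. Havrilla and T. Tkocz. Sharp Khinchin-type inequalities for symmetric discrete uniform random variables. arXiv:1912.13345.

[8] J. Hu and K. Huang. Global identifiability of $\ell_1$-based dictionary learning via matrix volume optimization. *NeurIPS*, 2023.

[9] A. Hyvärinen and S. M. Smith. Pairwise likelihood ratios for estimation of non-Gaussian structural equation models. *J. Mach. Learn. Res.*, 2013.

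[10] P. Misiakos, C. Wendler and M. Püschel. Learning DAGs from data with few root causes. *NeurIPS*, 2023.

[11] F. L. Nazarov and A. N. Podkorytov. Ball, Haagerup, and distribution functions. In *Complex Analysis, Operators, and Related Topics*. Birkhäuser, 2000.

[12] D.-T. Pham. Blind separation of instantaneous mixture of sources based on order statistics. *IEEE Trans. Signal Process.*, 2000.

[13] S. Shimizu, P. O. Hoyer, A. Hyvärinen and A. Kerminen. A linear non-Gaussian acyclic model for causal discovery. *J. Mach. Learn. Res.*, 2006.

[14] S. J. Szarek. On the best constants in the Khinchin inequality. *Studia Math.*, 1976.

## A Theoretical results

We write $\mathcal I[f]=\frac2\pi\int_0^\infty f(t)\,t^{-2}\,dt$. Since $\mathcal I[1-\cos(xt)]=|x|$, a variable $Y$ with characteristic function $\varphi$ satisfies
$$\mathsf E|Y|=\mathcal I[1-\operatorname{Re}\varphi]. \tag{4}$$
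We also use that $\mathsf E|Z+T|=\mathsf E\max(|Z|,|T|)$ whenever $Z$ is symmetric and independent of $T$.

### A.1 Proof of Proposition 1

Statement 1 clearly implies statement 2.

The function $\Delta$ is invariant under permuting and rescaling rows. By Gaussian elimination with row pivoting, every invertible $W$ can be written as $W=QLU$, where $Q$ is monomial, $L$ is unit lower triangular and $U$ is unit upper triangular. The matrices $B=I-L$ and $\mathcal B=I-U^{-1}$ are acyclic, and
$$\delta(B,\mathcal B)=\Delta(LU)=\Delta(W).$$
This proves the final assertion. If $B=\mathcal B$, then $LU=I$ and $W$ is monomial. Hence statement 2 implies statement 3.

To deduce statement 1 from statement 3, it suffices to show that $B=\mathcal B$ whenever $(I-B)(I-\mathcal B)^{-1}$ is monomial. In that case, for some permutation $\pi$, row $j$ of $I-B$ is a multiple of row $\pi(j)$ of $I-\mathcal B$. Since $B_{jj}=0$, we have $(I-\mathcal B)_{\pi(j),j}\ne0$ for every $j$. A nontrivial cycle of $\pi$ would give a directed cycle in $\mathcal B$, so $\pi$ is the identity. Comparing diagonals gives $B=\mathcal B$. ∎

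### A.2 Proof of Theorem 1

We begin with the Hadamard argument of [12].

**Lemma 1.** *Let $m_k=\mathsf E|\epsilon_k|$. If $\mathsf E|w^T\epsilon|>(\sum_k w_k^2m_k^2)^{1/2}$ for every $w\in\mathbb R^p$ with at least two nonzero entries, then the errors are identifying.*

*Proof.* The two sides agree when $w$ has one nonzero entry. An invertible $W$ that is not monomial has a row with at least two nonzero entries. Therefore
$$\prod_j\mathsf E|W_j^T\epsilon|>\prod_j\Big(\sum_kW_{jk}^2m_k^2\Big)^{1/2}\ge|\det W|\prod_km_k,$$
by Hadamard's inequality for $W\operatorname{diag}(m)$. Now apply Proposition 1. ∎

*Proof of Theorem 1(a).* Sufficiency follows from Lemma 1.

For necessity, we use the classical anticommuting matrices of the Clifford algebra. Fix $a\in\mathbb R^d$ with at least two nonzero entries. Let $p=2^d$, and index the standard basis of $\mathbb R^p$ by $x\in\{0,1\}^d$. Define
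$$A_ke_x=(-1)^{x_1+\dots+x_{k-1}}e_{x^{k}},$$
where $x^k$ is $x$ with its $k$th coordinate flipped. These matrices are symmetric, with $A_k^2=I$ and $A_kA_l=-A_lA_k$ for $k\ne l$.

Hence $W=\sum_ka_kA_k$ satisfies $W^TW=\|a\|_2^2I$. Each row of $W$ has the entries $\pm a_1,\dots,\pm a_d$ in distinct positions and zeros elsewhere, so $W$ is not monomial. As the errors are symmetric and iid,
$$\Delta(W)=2^d\log\frac{\mathsf E|\sum_ka_k\epsilon_k|}{\|a\|_2\,\mathsf E|\epsilon_1|}. \tag{5}$$
Proposition 1 now gives (1). ∎

*Proof of Theorem 1(b).* Let $\phi$ be the standard normal density, let $\mathrm{He}_k$ be the monic Hermite polynomials for $\phi$, and put $c=1+1/(2p_0)$. For small $\eta>0$,
$$\phi(x)\Big\{1+\eta\Big(\tfrac1{15}\mathrm{He}_8(x)-c\,\mathrm{He}_4(x)\Big)\Big\}$$
is a positive symmetric density with variance one. Its characteristic function is $e^{-t^2/2}\{1+\eta(t^8/15-ct^4)\}$.

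Let $a\in\mathbb R^{p_0}$ be a unit vector, and set $\kappa=\sum_ka_k^4\ge1/p_0$. Expanding the product of characteristic functions in (4) gives
$$\sqrt{\pi/2}\;\mathsf E\Big|\sum_ka_k\epsilon_k\Big|=1+\eta\Big(c\kappa-\sum_ka_k^8\Big)+\mathcal R .$$
Each term of $\mathcal R$ contains a factor $\eta^2a_k^4a_l^4$ with $k\ne l$. Since $\sum_{k\ne l}a_k^2a_l^2=1-\kappa$, we have $|\mathcal R|\le C\eta^2(1-\kappa)$, where $C$ depends only on $p_0$. In particular,
$$\sqrt{\pi/2}\;\mathsf E|\epsilon_1|=1+\eta(c-1).$$
Using $\sum_ka_k^8\le\kappa^2$, we obtain
$$\sqrt{\pi/2}\,\Big(\mathsf E\Big|\sum_ka_k\epsilon_k\Big|-\mathsf E|\epsilon_1|\Big)\ge\eta(1-\kappa)(1+\kappa-c-C\eta).$$
If $C\eta<1/(2p_0)$, this is positive whenever $\kappa<1$. By Lemma 1, the errors are identifying for $p\le p_0$.

On the other hand, the central limit theorem and uniform integrability give
$$\mathsf E\Big|d^{-1/2}\sum_{k\in[d]}\epsilon_k\Big|\to\sqrt{2/\pi}<\mathsf E|\epsilon_1|.$$
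So (5) is negative for equal coefficients and large $d$, and Proposition 1 supplies the acyclic pair. ∎

### A.3 Proofs of Theorems 2 and 3

The first lemma handles a dominant summand.

**Lemma 2.** *Let $Y$ be a spike-and-slab variable with $\mathsf E|Y|=1$ and index at least $\sqrt2$. Let $T$ be centered and independent of $Y$, with $\mathsf E|T|\ge s$ for some $s\in(0,1]$. Then $\mathsf E|Y+T|\ge\sqrt{1+s^2}$, strictly so if the index exceeds $\sqrt2$.*

*Proof.* Put $\mu=\mathsf E|Z|$, so that $\omega=1-\rho\mu$. The function $(1+\rho)(1-\rho^2/2)$ is concave on $[0,1]$, and its tangent at $1/2$ bounds it there by $11/8<\sqrt2$. The assumption on the index therefore forces $\mu<\rho/2$.

By Khinchin's representation of unimodal laws [5, Section V.9], $|Z|$ is distributed as $U\Lambda$, where $U$ is uniform on $(0,1)$ and $\Lambda\ge0$ is independent of $U$. Necessarily $\mathsf E\Lambda=2\mu$. Jensen's inequality gives
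$$\mathsf E|R+T|\ge\mathsf E|R|,\qquad \mathsf E|Z+T|=\mathsf E\max(U\Lambda,|T|)\ge\mathsf E\max(2\mu U,s).$$
Consequently,
$$\mathsf E|Y+T|\ge f(s):=\begin{cases}1+\rho s^2/(4\mu),&s<2\mu,\\ \omega+\rho s,&s\ge2\mu,\end{cases}$$
and $f$ is continuous.

For $0<s\le2\mu$, we have $f(s)\ge1+s^2/2>\sqrt{1+s^2}$. On $[2\mu,1]$, the function $f(s)-\sqrt{1+s^2}$ is concave and is nonnegative at the left endpoint. At the right endpoint it equals
$$\omega+\rho-\sqrt2\ge(1+\rho)\omega-\sqrt2.$$
Both claims follow. ∎

For the next three lemmas, fix $a,b>0$ with $\alpha:=a+b\le2-\sqrt2$, and put $\rho=1-\alpha$. Let $V$ take the values
$$u=\frac1{2a},\qquad 0,\qquad -v=-\frac1{2b}$$
with probabilities $a$, $\rho$ and $b$. Then $\mathsf EV=0$ and $\mathsf E|V|=1$.

Let $D=V-V'$, where $V'$ is an independent copy of $V$. Its characteristic function is $\chi=|\varphi_V|^2\in[0,1]$. Define
$$M(r)=\mathcal I[1-\chi^r],\qquad J_k=\mathcal I[(1-\chi)^k].$$
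The function $M$ is concave. For positive integers $\ell$, (4) gives $M(\ell)=\mathsf E|D_1+\dots+D_\ell|$, where the $D_i$ are iid copies of $D$.

Call $D$ *short* if exactly one of $V,V'$ is zero, and *long* if they have opposite signs. Otherwise $D=0$. A short $D$ has magnitude $u$ or $v$, and these cases have probabilities $2\rho a$ and $2\rho b$. A long $D$ has magnitude $u+v$. Hence
$$\begin{aligned}\mathsf P(\text{short})&=2\rho\alpha,&\mathsf E[|D|;\text{short}]&=2\rho,\\ \mathsf P(\text{long})&=2ab\le\alpha^2/2,&\mathsf E[|D|;\text{long}]&=\alpha.\end{aligned} \tag{6}$$
In particular, $J_1=M(1)=2-\alpha=1+\rho$.

**Lemma 3.** *Let $S_k$ be the random walk from $0$ whose steps equal $0$ with probability $\rho$, and $\pm1$ with probability $\alpha/2$ each. Then $M(\ell)\ge\mathsf E|S_{2\ell}|/\alpha$ for every positive integer $\ell$, with equality for $\ell=1$.*

*Proof.* Realize $D$ as its magnitude times an independent random sign. Using extra randomization, enlarge the long event to probability $\alpha^2/2$ by adding a part of $\{D=0\}$. This is possible because $\alpha^2/2-2ab\le a^2+b^2\le\mathsf P(D=0)$.

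Condition $D$ on the sign, the short event and the enlarged long event. By (6), the conditional expectation has magnitude $1/\alpha$ with probability $2\rho\alpha$, magnitude $2/\alpha$ with probability $\alpha^2/2$, and is zero otherwise. It is therefore distributed as $S_2/\alpha$, and has the same first absolute moment as $D$. Apply conditional Jensen's inequality to the independent summands $D_i$. ∎

**Lemma 4.** *We have $J_2\le0.56\,J_1$ and $J_3\le0.45\,J_1$.*

*Proof.* Note that $J_2=2M(1)-M(2)$. By Lemma 3, with $S_2'$ an independent copy of $S_2$,
$$J_2\le\frac{\mathsf E\min(|S_2|,|S_2'|)}{\alpha}=\frac{(2\rho\alpha+\alpha^2/2)^2+(\alpha^2/2)^2}{\alpha}=H_2(\alpha),$$
where $H_2(\alpha)=4\alpha-6\alpha^2+\tfrac52\alpha^3$.

Next, let $x\ge y\ge z$ be the ordered magnitudes of $D_1,D_2,D_3$. Averaging over signs gives
$$3M(1)=\mathsf E[x+y+z],\qquad 3M(2)=\mathsf E[2x+y],\qquad M(3)=\mathsf E\big[x+\tfrac12(y+z-x)_+\big].$$
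Therefore
$$J_3=3M(1)-3M(2)+M(3)=\mathsf EK,\qquad K:=z+\tfrac12(y+z-x)_+\le\tfrac32z.$$
The variable $K$ vanishes unless every $D_i$ is short or long. By (6) and $K\le\frac32z$, the cases with zero, two and three long variables contribute at most
$$12\rho^3\alpha^2,\qquad \tfrac94\rho\alpha^4,\qquad \tfrac38\alpha^5,$$
respectively.

For the case of exactly one long variable, assume without loss of generality that $a\le b$, so that $u\ge v$. Then $K=v$, unless both short variables have magnitude $u$, in which case $K=v+\frac32(u-v)$. Since $\frac32a\le\alpha$ and $\alpha v+a(u-v)=1$, this case contributes
$$3(2ab)(2\rho)^2\Big\{\alpha^2v+\tfrac32a^2(u-v)\Big\}\le3(2ab)(2\rho)^2\alpha\le6\rho^2\alpha^3.$$
Summing the four bounds gives
$$J_3\le H_3(\alpha):=12\alpha^2-30\alpha^3+\tfrac{105}4\alpha^4-\tfrac{63}8\alpha^5.$$

It remains to compare these polynomials with $J_1=2-\alpha$, which we do on the larger interval $[0,0.6]$.

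On this interval, $H_2'(\alpha)=4-12\alpha+7.5\alpha^2\ge-0.5$. Thus $H_2(\alpha)-0.56(2-\alpha)$ is increasing. Its value at $0.6$ is $0.78-0.784<0$.

Similarly, $H_3'(\alpha)=\alpha q(\alpha)$, where $q(\alpha)=24-90\alpha+105\alpha^2-39.375\alpha^3$. The derivative $q'$ is increasing on $[0,0.6]$, and $q'(0.6)=-6.525$. Hence $q\ge q(0.6)=-0.705$, and $H_3'\ge-0.423$. Thus $H_3(\alpha)-0.45(2-\alpha)$ is increasing. Its value at $0.6$ is $0.62964-0.63<0$. ∎

**Lemma 5.** *For every real $r\ge1$, we have $M(r)\ge(1+\rho)\sqrt r$.*

*Proof. The range $1\le r\le2$.* Write $r=1+\tau$, $y=1-\chi$ and $\gamma=(1-\tau)(2-\tau)/6$. The power series of $1-(1-y)^\tau$ has nonnegative coefficients, so
$$1-\chi^r\ge y+\tau(1-y)\Big\{y+\frac{1-\tau}2y^2+\gamma y^3\Big\}.$$
Since $y(y-\frac14)^2\ge0$, we may bound $y^3$ below by $y^2/2-y/16$. Applying $\mathcal I$ gives
$$M(r)\ge J_1+\tau\{c_1(J_1-J_2)+c_2(J_2-J_3)\},\qquad c_1=1-\frac\gamma{16},\quad c_2=\frac{1-\tau+\gamma}2.$$
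As $c_1\ge c_2\ge0$, the right side is nonincreasing in both $J_2$ and $J_3$. Lemma 4 and $\gamma\ge\frac13-\frac\tau2$ yield
$$\frac{M(r)}{J_1}\ge1+\tau\{0.44+0.055(1-\tau)+0.0275\gamma\}\ge1+\tau(0.5-0.07\tau).$$
The convex function $1/(1+\sqrt{1+\tau})$ lies below its chord on $[0,1]$, and hence below $0.5-0.08\tau$. Since
$$\sqrt{1+\tau}=1+\frac{\tau}{1+\sqrt{1+\tau}},$$
the claim holds in this range.

*Integers $\ell\ge2$.* We show that
$$\big(M(\ell)/J_1\big)^2\ge \ell+\tfrac1{40}. \tag{7}$$
For $\ell=2$, Lemma 4 gives $M(2)/J_1=2-J_2/J_1\ge1.44$, which suffices.

For $\ell\ge3$, put $c=2\alpha-1\in(-1,3-2\sqrt2]$, so that $J_1=(3-c)/2$. The walk in Lemma 3 satisfies $\mathsf E|S_{k+1}|-\mathsf E|S_k|=\alpha\,\mathsf P(S_k=0)$. For $|x|<1$,
$$\sum_{k\ge0}\mathsf P(S_k=0)x^k=\frac1{2\pi}\int_{-\pi}^{\pi}\frac{dt}{1-x(\rho+\alpha\cos t)}=\{(1-x)(1+cx)\}^{-1/2}.$$
Thus $\mathsf E|S_k|/\alpha$ is the coefficient of $x^{k-1}$ in $(1-x)^{-3/2}(1+cx)^{-1/2}$. With $g_j=\prod_{i=1}^j(1+\frac1{2i})$, we obtain, for $k\ge2$,
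$$\frac{\mathsf E|S_k|}\alpha=\sum_{j=0}^{k-1}(-c)^j4^{-j}\binom{2j}j g_{k-1-j}\ge g_{k-1}-\frac c2\,g_{k-2}.$$
The inequality holds because the terms are nonnegative if $c\le0$, and alternate with decreasing magnitude if $c>0$.

Since $\frac23\le g_{k-2}/g_{k-1}\le1$, the last expression is at least $\frac23J_1g_{k-1}$ when $c\le0$, and at least $\frac{2-c}{3-c}J_1g_{k-1}$ when $c>0$. In both cases it exceeds $0.645\,J_1g_{k-1}$.

The sequence $g_j^2/(j+\frac34)$ is decreasing, because $(j+\frac12)^2(j-\frac14)<j^2(j+\frac34)$. Its limit is $4/\pi$ by Wallis' formula. Taking $k=2\ell$ and using Lemma 3,
$$\big(M(\ell)/J_1\big)^2\ge0.645^2\cdot\frac4\pi\Big(2\ell-\frac14\Big)\ge0.529\Big(2\ell-\frac14\Big)\ge \ell+\frac1{40}$$
for $\ell\ge3$. This proves (7).

*The range $r\ge2$.* Fix an integer $\ell\ge2$ and consider the tangent line to $\sqrt r$ at $\ell+\frac12$. At both $r=\ell$ and $r=\ell+1$, its squared value is
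$$r+\frac1{16\ell+8}\le r+\frac1{40}.$$
By (7) and concavity, $M(r)/J_1$ lies above this line on $[\ell,\ell+1]$. The line in turn lies above $\sqrt r$. ∎

*Proof of Theorem 3.* Write $m_k=\mathsf E|Y_k|$. We use induction on $d$, the case $d=1$ being trivial. Let $d\ge2$.

*Case 1: some spike-and-slab summand, say $Y_1$, has $m_1^2\ge\sum_{k\ge2}m_k^2$.* Rescale so that $m_1=1$, and set
$$T=\sum_{k\ge2}Y_k,\qquad s=\Big(\sum_{k\ge2}m_k^2\Big)^{1/2}\in(0,1].$$
The induction hypothesis gives $\mathsf E|T|\ge s$, and Lemma 2 gives (3).

*Case 2: there is no such summand.* Rescale so that the numbers $x_k=m_k^2$ sum to one. Then $x_k<1/2$ for every spike-and-slab summand. Replace each $Y_k$ by a conditional expectation $\tilde Y_k$, as follows.

- If $Y_k=\sigma_kG_k$, condition on $G_k$. Then $\tilde Y_k$ is Gaussian, with $\mathsf E|\tilde Y_k|=m_k$.
- If $Y_k$ is spike-and-slab, condition on whether it comes from the spike, from the slab with a positive value, or from the slab with a nonpositive value. Then $\tilde Y_k=\omega_km_kV_k$, where $V_k$ is a three-point variable as above. Its parameter satisfies $\alpha_k=1-\rho_k\le2-\sqrt2$, because $\omega_k\le1$.

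Let $\varphi_k$ be the characteristic function of $\tilde Y_k$. We apply Jensen's inequality and then, following Haagerup [6], formula (4) and the weighted arithmetic–geometric mean inequality:
$$\mathsf E\Big|\sum_kY_k\Big|\ge\mathsf E\Big|\sum_k\tilde Y_k\Big|\ge\mathcal I\Big[1-\prod_k|\varphi_k|\Big]\ge\sum_kx_k\,\mathcal I\big[1-|\varphi_k|^{1/x_k}\big].$$
For Gaussian $\tilde Y_k$, the last integral equals $m_k/\sqrt{x_k}=1$. For the other summands, Lemma 5 gives
$$\mathcal I\big[1-|\varphi_k|^{1/x_k}\big]=\omega_km_k\,M_k\Big(\frac1{2x_k}\Big)\ge\frac{(1+\rho_k)\omega_k}{\sqrt2}\ge1,$$
where $M_k$ is the function $M$ of $V_k$. This proves (3).

*Strictness.* If a spike-and-slab summand is present and all indices exceed $\sqrt2$, both cases give strict inequality. If all summands are scale mixtures, (3) reads $\mathsf E\|\sigma\|_2\ge\|\mathsf E\sigma\|_2$, where $\sigma=(\sigma_1,\dots,\sigma_d)$. Equality forces $\sigma$ to lie almost surely on a fixed ray. Its coordinates are positive and independent, and $d\ge2$, so they must all be constant. Then every summand is Gaussian. ∎

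*Proof of Theorem 2.* Let $w\in\mathbb R^p$ have at least two nonzero entries. The strict form of Theorem 3 applies to the variables $w_k\epsilon_k$ with $w_k\neq0$. By Lemma 1, the errors are identifying.

A centered error with $\mathsf P(\epsilon_j=0)=\rho_j>0$ has a representation with $Z\equiv0$ and $\omega_j=1$. Its index is $1+\rho_j$, which gives the stated special case.

Finally, the errors in the last row of the table in Section 4.1 have
$$\delta(B,\mathcal B)=\log\frac{(1+\rho)^2}{2}.$$
This is zero at $\rho=\sqrt2-1$ and negative for smaller $\rho$, which proves the converse. ∎
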